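\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\ff}{\widehat{f}}

\title{One-sided Learnability via a Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parskip{4pt}
\setlength\parindent{0pt}

\begin{abstract}
A device can avoid querying a cloud classifier wherever two simple functions that
bracket the classifier agree. Gangrade, Acar and Saligrama reduced the search for
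such brackets to one-sided learning. They showed that a class is one-sided
learnable exactly when its VC dimension $d$ is finite, with
$\widetilde O((1/\lambda+1/\varepsilon^2)(d+\log(1/\delta)))$ samples sufficing
for leakage $\lambda$, excess risk $\varepsilon$ and confidence $1-\delta$.

We give a short, self-contained proof of this theorem. Both terms of the upper
bound come from one inequality, which bounds the mean of a product of affine
factors by the growth function. The lower bound is a first-moment computation.
No tail bound other than Markov's inequality is used.
\end{abstract}

\section{Introduction}

Suppose that an accurate binary classifier $g$ is expensive to query, and that a
device can only evaluate functions from a small class $\HH$. If the device holds
$h^-,h^+\in\HH$ with $h^-\le g\le h^+$, it has to query $g$ only where
$h^-\ne h^+$. This is the bracketing approach to budget learning of
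\cite{GAS20}. The two ends of the bracket can be learned separately, so the
statistical question is how many samples it takes to approximate $g$ from one
side.

The main learnability theorem of that paper, its Theorem~2, answers this question
with two different rates. Keeping the false positives below $\lambda$ costs about
$d/\lambda$ samples, and bringing the false negatives within $\varepsilon$ of the
optimum costs about $d/\varepsilon^2$. Ordinarily each rate has its own argument,
and each argument combines an exponential estimate with a passage from finite
classes to VC classes.

\subsubsection*{Our Contributions}

We derive both rates from the inequality
\begin{equation}\label{eq:product}
  \EE\prod_{i=1}^m\bigl(1+\mu\ff-\ff(X_i)\bigr)\le K .
\end{equation}
Here $X_1,\dots,X_m$ are drawn independently from $\mu$, and
$\mu f:=\int f\,\mathrm{d}\mu$. The function $\ff$ is chosen, after seeing the
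sample, from a class whose members vary by at most $1$ and have at most $K$
restrictions to any $2m$ points.

The simplification comes from using factors that are \emph{affine} rather than
exponential. A double-sample argument replaces $\mu\ff$ by values at fresh
points, and then averages over exchanges of old and fresh points. These steps
usually cost a Chebyshev or Jensen estimate and a Hoeffding-type estimate,
respectively. For the product in \eqref{eq:product} both are identities: the
first is independence, and the second is $(1+a)+(1-a)=2$.

The resulting proof uses one sample and a learner with no tuning parameter. We
also prove the lower bound and the Sauer--Shelah lemma, so that no step rests on
a citation. The lower bound needs an upper limit on $\lambda+\varepsilon$, which
is implicit in \cite{GAS20}; see \S\ref{sec:range}.

\subsubsection*{Related Work}

\emph{The original proof} \cite{GAS20} first treats finite classes, with a
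testing phase analysed by Bernstein's inequality and an optimisation phase
analysed by Hoeffding's. It reaches VC classes by keeping one function for each
labelling of the sample. These representatives depend on the data, so writing
that step in full requires a double-sample argument as well. The lower bound is
imported from realisable PAC learning.

\emph{Reliable learning} \cite{KKM12} poses essentially the same problem, with
noisy labels allowed. The learner we use is the natural one in that model, and
is not new. Kanade and Thaler \cite{KT14} analyse it for disjunctions by uniform
convergence, which gives a quadratic rate for both kinds of error. The analysis
of one-sided prediction in \cite{GKS21} is also quadratic in both. To obtain the
rate $1/\lambda$ one adds the $\varepsilon$-net theorem \cite{HW87,BEHW89} to the
uniform convergence theorem \cite{VC71}. This is the simplest earlier route that
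we know, and its work lies in the proofs of those two theorems.
Inequality~\eqref{eq:product} replaces both.

\emph{Double-sample arguments} go back to \cite{VC71}. Catoni \cite{Cat04} sums
exponential moments over the labellings of a double sample and integrates out the
fresh points; see also \cite{GSZ21}. Our argument has the same outline. The
closest proof is Portier's recent elementary treatment of relative deviations
\cite{Por26}. It handles sets that miss the sample using Jensen's inequality and
a weight whose average over exchanges is at most one. It handles other sets
separately, using a convexity lemma and a sub-Gaussian bound. Those results say
more than is needed here, and we make no claim to improve them.

\emph{Products of affine factors} are the wealth processes of testing by betting
\cite{WR24}, and were used for PAC-Bayes bounds in \cite{JJKO23}. Factors of the
form ``one plus an odd function'' appear in tests of symmetry \cite{RRLK20}. Our
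contribution is to use such a product inside the double-sample argument, and to
read both rates from it.

\emph{The hard distribution} in the lower bound is that of Ehrenfeucht, Haussler,
Kearns and Valiant \cite{EHKV89}. Computing the expected error under it is
standard; see \cite[Ch.~14]{DGL96}. We observe that this expectation already
gives the required constant.

\section{Definitions and Formulations}

We keep the setting of \cite{GAS20}. The class $\HH$ consists of
$\{0,1\}$-valued functions on $\XX$, contains both constants, and is closed under
$h\mapsto1-h$. The target $g:\XX\to\{0,1\}$ and the probability measure $\mu$ are
arbitrary, and inequalities between functions are understood $\mu$-almost
surely.\footnote{As in \cite{GAS20}, measurability is assumed. We need only that
the learner's prediction be jointly measurable in the sample and the test point.}
The growth function $\Pi(n)$ is the largest number of restrictions of $\HH$ to
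$n$ points, not necessarily distinct. A set is \emph{shattered} if $\HH$ realises
all its labellings, and the VC dimension is the supremum of the sizes of
shattered sets.

\subsection{Brackets and One-sided Approximation}

The budget needed to bracket $g$, and the loss in approximating it from below,
are
\begin{align*}
 \mathsf{B}(g,\mu,\HH)&:=\inf\{\mu(h^-\ne h^+): h^\pm\in\HH,\ h^-\le g\le h^+\},\\
 \LL(g,\mu,\HH)&:=\inf\{\mu(h\ne g): h\in\HH,\ h\le g\}.
\end{align*}
Write $h^+-h^-=(g-h^-)+\bigl((1-g)-(1-h^+)\bigr)$. The two terms involve
different functions, under the separate constraints $h^-\le g$ and
$1-h^+\le1-g$. Their means can therefore be minimised separately.

\subsection{Comparison to Gating}

A gating scheme is a pair of binary functions $(\gamma,\pi)$ that answers $\pi$
where $\gamma=1$ and queries $g$ elsewhere. It determines the bracket
$h^-=\gamma\pi$, $h^+=\gamma\pi+1-\gamma$. In turn, a bracket determines the
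scheme $\gamma=1-h^++h^-$, $\pi=h^-$. Both maps preserve the set on which $g$ is
queried and the answers given off that set.

These two observations, which are those of \cite{GAS20}, prove its first theorem.

\begin{theorem}[\cite{GAS20}]
Gating schemes and brackets describe the same classifiers with the same usage,
and $\mathsf{B}(g,\mu,\HH)=\LL(g,\mu,\HH)+\LL(1-g,\mu,\HH)$.
\end{theorem}

\section{Learnability}

It thus suffices to learn from below. A finite sample cannot in general certify
that $h\le g$, so a small leakage is permitted.

\begin{definition}[\cite{GAS20}]\label{def:osl}
An $(\varepsilon,\lambda,\delta)$-learner with $m$ samples maps
$(X_i,g(X_i))_{i\le m}$ to some $\hh\in\HH$ so that, for every $(g,\mu)$ and
independent $X_i\sim\mu$, with probability at least $1-\delta$,
\[
  \mu(g=0,\hh=1)\le\lambda
  \qquad\text{and}\qquad
  \mu(g=1,\hh=0)\le\LL(g,\mu,\HH)+\varepsilon .
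\]
The class $\HH$ is \emph{one-sided learnable} if it has such a learner for every
$(\varepsilon,\lambda,\delta)\in(0,1)^3$.
\end{definition}

Our learner accepts as many sample points as it can without accepting a negative
one:
\begin{equation}\label{eq:learner}
 \hh\in\operatorname*{argmax}\Bigl\{\sum_{i=1}^m h(X_i)\;:\;
        h\in\HH,\ h(X_i)\le g(X_i)\text{ for all }i\Bigr\}.
\end{equation}
A maximiser exists, because $h=0$ is feasible and the objective takes finitely
many values. Ties are broken by any fixed rule.

\section{Theoretical Properties}

\subsection{Sample Complexity of One-sided Learning}

The following is Theorem~2 of \cite{GAS20}, with explicit constants.

\begin{theorem}\label{thm:main}
Let $\HH$ have VC dimension $d<\infty$, let $\varepsilon,\lambda,\delta\in(0,1)$,
and put $s:=\min(\lambda/4,\varepsilon^2/12)$. The rule \eqref{eq:learner} is an
$(\varepsilon,\lambda,\delta)$-learner whenever
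\[
  m\ \ge\ \frac{d\log_2(1/s)+\log_2(2/\delta)}{s}
   \ =\ \widetilde O\Bigl(\Bigl(\frac1\lambda+\frac1{\varepsilon^2}\Bigr)
        \bigl(d+\log(1/\delta)\bigr)\Bigr).
\]
Conversely, suppose that a class shatters $d>1$ points, that $\delta<1/100$, and
that $\lambda+\varepsilon\le0.45$. Then every
$(\varepsilon,\lambda,\delta)$-learner for it uses
\[
  m>\frac{d-1}{32(\lambda+\varepsilon)}
\]
samples. Hence a class is one-sided learnable if and only if its VC dimension is
finite.
\end{theorem}

The full proof is in Appx.~\ref{appx:main}. For the upper bound, we show that
each kind of failure makes a product of the form \eqref{eq:product} exponentially
large. Excess leakage makes it at least $(1+\lambda)^m$, and excess risk makes it
at least $(1+\varepsilon^2/3)^m$. Its mean is only polynomial in $m$, so both
failures are unlikely.

\subsection{The Range of the Lower Bound}\label{sec:range}

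The statement in \cite{GAS20} places no condition on $\lambda+\varepsilon$. Its
proof applies the realisable PAC lower bound at error $\lambda+\varepsilon$, and
that bound is established for errors up to $1/8$ \cite{EHKV89}.
Theorem~\ref{thm:main} covers this range and extends it to $0.45$.

With no condition at all, the inequality is false. Take $\delta<1/100$ and
$\varepsilon=\lambda=1-\delta$, draw one sample, and return the constant function
with value $g(X_1)$. This fails only if the observed label has $\mu$-mass below
$\delta$, an event of probability less than $\delta$. So $m=1$ suffices for every
$\HH$, whereas the inequality would demand $m>1$ once $d\ge65$.

\section{Directions for Future Work}

\emph{The logarithm}: counting labellings costs a factor $\log(1/s)$. Chaining
removes the logarithm from the $1/\varepsilon^2$ term, at the price of a longer
proof. Can an argument as short as that for \eqref{eq:product} do the same?

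\emph{Large tolerances}: we have not determined the exact set of pairs
$(\varepsilon,\lambda)$ for which the sample size must grow linearly with $d$.

\appendix
\section{Proofs Omitted from the Main Text}

\subsection{Proof of Theorem~\ref{thm:main}}\label{appx:main}

\begin{proof}[Proof of the lower bound]
Put $n=d-1$ and $p=(\lambda+\varepsilon)/0.45\le1$, and let $x_0,\dots,x_n$ be
shattered. Let $\mu$ give mass $1-p$ to $x_0$ and mass $p/n$ to each other $x_j$.
Label these points by independent fair coins, and let $g\in\HH$ realise the
labels, so that $\LL(g,\mu,\HH)=0$. Let $Z$ be the mass of the points among
$x_1,\dots,x_n$ that the learner's output misclassifies.

We always have $Z\le p$, and $Z\le\lambda+\varepsilon=0.45p$ with probability at
least $1-\delta$. On the other hand, each $x_j$ with $j\ge1$ is absent from the
sample with probability at least $1-mp/n$. Given that it is absent, its label is
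independent of the output, and it is misclassified with probability $1/2$. Hence
\[
  \frac p2\Bigl(1-\frac{mp}{n}\Bigr)\ \le\ \EE Z\ \le\ 0.45p+\delta p\ <\ 0.46p .
\]
This gives $m>0.08\,n/p=0.036\,n/(\lambda+\varepsilon)$, and $0.036>1/32$.
A class that shatters arbitrarily large sets therefore admits no finite $m$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We use the product inequality and the Sauer--Shelah lemma, both proved below.

\begin{lemma}\label{lem:product}
Let $\FF$ be a class of real functions on $\XX$ with $|f(x)-f(y)|\le1$ for all
$f\in\FF$ and $x,y\in\XX$, having at most $K$ restrictions to any $2m$ points.
Let $\ff\in\FF$ be chosen as a function of independent $X_1,\dots,X_m\sim\mu$.
Then
\[
  W:=\prod_{i=1}^m\bigl(1+\mu\ff-\ff(X_i)\bigr)
  \qquad\text{satisfies}\qquad W\ge0\quad\text{and}\quad\EE W\le K .
\]
\end{lemma}

\begin{lemma}[Sauer--Shelah]\label{lem:sauer}
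If $\HH$ has VC dimension $d$, then $\Pi(n)\le s^{-d}(1+s)^n$ for every
$s\in(0,1]$.
\end{lemma}

Let $\hh$ be given by \eqref{eq:learner}. We apply Lemma~\ref{lem:product} twice.
Each time, $\FF$ is the image of $\HH$ under a fixed pointwise map, so we may
take $K=\Pi(2m)$.

\emph{Leakage.} Take $\ff=(1-g)\hh$. It vanishes on the sample, so
$W=\bigl(1+\mu(g=0,\hh=1)\bigr)^m$. By Markov's inequality,
\begin{equation}\label{eq:leak}
  \PP\bigl(\mu(g=0,\hh=1)>\lambda\bigr)\le\Pi(2m)\,(1+\lambda)^{-m}.
\end{equation}

\emph{Excess risk.} Fix $h^*\in\HH$ with $h^*\le g$. Put $u=g\,(h^*-\hh)$, which
takes values in $\{-1,0,1\}$, and take $\ff=\varepsilon u/2$. Almost surely $h^*$
is feasible in \eqref{eq:learner}, so
\[
  \sum_i u(X_i)=\sum_i h^*(X_i)-\sum_i\hh(X_i)\le0 .
\]
We can therefore pair each index having $u(X_i)=1$ with its own index having
$u(X_j)=-1$. Suppose that $\mu u>\varepsilon$. Then each unpaired factor of $W$
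is at least $1+\varepsilon^2/2$, and each pair contributes at least
\[
  \Bigl(1+\frac{\varepsilon^2}2-\frac\varepsilon2\Bigr)
  \Bigl(1+\frac{\varepsilon^2}2+\frac\varepsilon2\Bigr)
  =1+\frac{3\varepsilon^2}4+\frac{\varepsilon^4}4
  \ge\Bigl(1+\frac{\varepsilon^2}3\Bigr)^2 .
\]
So $W\ge(1+\varepsilon^2/3)^m$. Since $\mu u=\mu(g=1,\hh=0)-\mu(h^*\ne g)$,
Markov's inequality gives
\begin{equation}\label{eq:risk}
  \PP\bigl(\mu(g=1,\hh=0)>\mu(h^*\ne g)+\varepsilon\bigr)
  \le\Pi(2m)\,(1+\varepsilon^2/3)^{-m}.
\end{equation}
These events increase as $\mu(h^*\ne g)$ decreases to its infimum, so
\eqref{eq:risk} also holds with $\LL(g,\mu,\HH)$ in place of $\mu(h^*\ne g)$.

\emph{Sample size.} Both $\lambda$ and $\varepsilon^2/3$ are at least $4s$. As
$s\le1/4$, we have $1+4s\ge(1+s)^3$ and $1+s\ge2^s$. By \eqref{eq:leak},
\eqref{eq:risk} and Lemma~\ref{lem:sauer}, the learner fails with probability at
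most
\[
  2s^{-d}(1+s)^{2m}(1+s)^{-3m}\ \le\ 2s^{-d}\,2^{-sm}\ \le\ \delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
The hypothesis on $\FF$ makes every factor of $W$, and every factor below,
nonnegative. Draw fresh independent points $X_1',\dots,X_m'\sim\mu$, and put
\[
  W':=\prod_{i=1}^m\bigl(1+\ff(X_i')-\ff(X_i)\bigr).
\]
Given $X_1,\dots,X_m$, these factors are independent, and their means are the
factors of $W$. Hence $\EE W'=\EE W$.

For $\sigma\in\{\pm1\}^m$, let $W'_\sigma$ be $W'$ recomputed, including the
choice of $\ff$, after exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$. Each
$W'_\sigma$ has the law of $W'$. Fix the $2m$ points, and let $A$ be the set of
vectors $\bigl(f(X_i')-f(X_i)\bigr)_{i\le m}$ with $f\in\FF$, so that $|A|\le K$.
Each $W'_\sigma$ equals $\prod_i(1+\sigma_ia_i)$ for some $a\in A$. Therefore
\[
  2^{-m}\sum_\sigma W'_\sigma
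  \ \le\ \sum_{a\in A}2^{-m}\sum_\sigma\prod_{i=1}^m(1+\sigma_ia_i)
  \ =\ \sum_{a\in A}\prod_{i=1}^m\frac{(1+a_i)+(1-a_i)}2
  \ =\ |A|\ \le\ K .
\]
Taking expectations gives $\EE W\le K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sauer}]
We recall the standard induction for Pajor's form of the lemma \cite{Paj85}: a
nonempty family $F$ of labellings of a finite set shatters at least $|F|$
subsets. A single labelling shatters the empty set. A larger family splits,
according to the label of some point $x$, into nonempty families $F_0$ and $F_1$.
Neither shatters a set containing $x$. The family $F$ shatters every set that
either of them shatters, and it also shatters $S\cup\{x\}$ whenever both shatter
$S$. By induction it shatters at least $|F_0|+|F_1|$ sets.

Sets shattered by $\HH$ have at most $d$ points, so
\[
  \Pi(n)\le\sum_{k\le d}\binom nk
  \le s^{-d}\sum_{k\le d}\binom nk s^k\le s^{-d}(1+s)^n. \qedhere
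\]
\end{proof}

\end{document}
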